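\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ghat}{\widehat{\nabla\mathcal F}^{\mathrm{OBi}}}
\newcommand{\gpi}{\widehat{\nabla\mathcal F}^{\mathrm{PI}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\diam}{diam}

\title{An Elementary Proof of Parametric Rates for\\ Conditional-Moment Bilevel Optimization}
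\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of El Khoury, Zenati, Kallus, Arbel and Bibaut on the orthogonal hypergradient estimator OBiGrad. The theorem bounds the expected uniform gradient error by $O(n^{-1/2}+n^{-2\nu/b})$, where $b=\nu(2+p)+\gamma$ is formed from the approximation and entropy exponents of the regression classes. Our proof rests on one maximal inequality whose radius may depend on the data. We derive it from $e^x\le1+x+x^2$ and a geometric series, and apply it to the oracle score, the estimated score and the training loss. No symmetrization, concentration inequality for suprema, peeling, or conditioning on a training sample is needed. All parts of the theorem are recovered under the original assumptions, for every sample size. They remain valid when the same sample is used for training and evaluation.
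\end{abstract}

\section{Introduction}

In \emph{functional bilevel optimization}, a finite-dimensional parameter is judged through a function that solves an inner learning problem \citep{petrulionyte2024functional}. When the inner problem is a least-squares regression, the gradient of the outer objective, or \emph{hypergradient}, involves unknown conditional means. These \emph{nuisance functions} are learned from data. Substituting them into the gradient formula passes their errors to the optimizer at first order.

\citet{elkhoury2026parametric} introduced OBiGrad, a corrected estimator whose bias is bilinear in the nuisance errors. Their main result, Theorem~3.2 of that paper, bounds its error uniformly over the outer parameter. The purpose of the present paper is to prove that theorem by elementary means.

\medskip\noindent\textbf{Population optimization guarantees.}
Suppose that the regression classes at scale $t$ approximate the nuisances to order $t^\nu$ and have entropy of order $t^{-\gamma}r^{-p}$ at radius $r$, with $p<2$. Put $b=\nu(2+p)+\gamma$. For suitably tuned least-squares fits on $n$ observations, the theorem and its consequence for $T$ steps of projected gradient descent read
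\begin{equation*}
\boxed{\begin{aligned}
\E\Bigl[\sup_{\omega\in\Omega}\norm{\ghat(\omega)-\nabla\cF(\omega)}\Bigr]&\lesssim n^{-1/2}+n^{-2\nu/b},\\
\E\Bigl[\min_{0\le i<T}\norm{G_\eta(\omega_i)}\Bigr]&\lesssim T^{-1/2}+n^{-1/2}+n^{-2\nu/b}.
\end{aligned}}
\end{equation*}
Here $\cF$ is the outer objective and $G_\eta$ its gradient mapping. The statistical error is parametric as soon as $\nu(2-p)\ge\gamma$.

The only earlier proof we know is the original one \citep[Appendices~A.4 and~A.7]{elkhoury2026parametric}. Besides three covering lemmas and a critical-radius computation for a star hull, it calls on three outside results: the uniform-entropy maximal inequality \citep{vdvw1996}, its local version \citep{vdvw2011}, and the uniform concentration bound of \citet[Lemma~14]{foster2023orthogonal}. Bounds of the last kind rest on Talagrand's inequality and peeling; see \citet{vanderlaan2026guide}. Much of the work comes from the fact that the distance between a fitted nuisance and its target is random. For the score, this is handled by conditioning on the training sample and passing to a limit along rational radii. For the training loss, it is handled on an event of high probability whose complement is estimated separately.

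We allow a random radius $R$ from the outset. In a chain of supremum-norm nets, the radius matters only for the coarsest net. There an exponential-moment bound charges a penalty of order $\lambda R^2$, for a weight $\lambda$ of our choice. The mean of this penalty is $\lambda\E[R^2]$ however $R$ depends on the sample, and $\lambda$ can be tuned to the deterministic number $\E[R^2]$. The theorem is stated in terms of exactly such second moments.

The ingredients have a history. Chaining goes back to Kolmogorov and \citet{dudley1967sizes}. Replacing localization by a quadratic penalty, and then chaining, is the offset method of \citet{liang2015offset}. The closest argument is that of \citet{balazs2016chaining}, who start the chain with an exponential-moment step for the unsymmetrized process. \citet[Lemma~4]{schmidthieber2020} uses a single supremum-norm net to bound a fluctuation by the square root of the expected risk, and then solves a quadratic inequality, as we do for the nuisances. These works bound the risk of a regression estimator. Tuning the penalty to $\E[R^2]$ lets one inequality also cover scores evaluated at arbitrary estimators, and the oracle score. The bias identities, the three-term error decomposition and the descent argument are those of \citet{elkhoury2026parametric}; we include their short proofs.

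\medskip\noindent\textbf{Contributions.}
First, we give a direct proof of a maximal inequality with a random radius. Second, we deduce the whole theorem from it, without citing any result on empirical processes. Third, the proof makes no use of sample splitting, so the theorem extends to in-sample nuisance estimates. This agrees with what is known for other orthogonal procedures under Donsker-type conditions \citep{chernozhukov2018double,vanderlaan2026guide}.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} sets up the problem and the optimizer. Section~\ref{sec:debias} recalls the estimator and states the theorem and the maximal inequality. Appendices~\ref{app:maximal} and~\ref{app:main} prove them, and Appendix~\ref{app:descent} derives the optimization guarantees.

\section{Bilevel Optimization with Conditional Moments}
\label{sec:problem}

\subsection{Problem statement}

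Let $O=(X,Y,Z)\sim P$ take values in a product of Borel subsets of Euclidean spaces, with $Y\in\R^q$. Let $\Omega\subset\R^d$ be nonempty, compact and convex, and let $g_\omega(z)\in\R^q$ be measurable in $z$. The problem is
\begin{equation}
\min_{\omega\in\Omega}\ \cF(\omega)\coloneqq\tfrac12\E\norm{Y-h^\star_\omega(X)}^2,
\qquad h^\star_\omega(X)=\E[g_\omega(Z)\mid X].
\tag{FBO}
\end{equation}
Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $\norm\cdot$. We write $Pf=\int f\,dP$, with $f$ held fixed if it is random, $\norm f_2=(P\norm f^2)^{1/2}$, and $\norm f_\infty=\sup\norm f$. The Jacobian of $g_\omega$ in $\omega$ is $\dot g_\omega\in\R^{q\times d}$. Assumptions~\ref{ass:smooth}--\ref{ass:erm} are those of \citet{elkhoury2026parametric}, and we keep their convention that the suprema appearing below are measurable.

\begin{assum}[Smoothness and boundedness]\label{ass:smooth}
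For each $z$, $g_\omega(z)$ is of class $C^2$ in $\omega$. For some finite $A,B,D,L>0$, we have $\norm Y\le A$ almost surely and, for all $z$, $\omega\in\Omega$ and unit vectors $v\in\R^d$,
\[
\norm{g_\omega(z)}\le B,\qquad \norm{\dot g_\omega(z)}\le D,\qquad
\Bigl\lVert\sum_{k=1}^d v_k\partial_{\omega_k}\dot g_\omega(z)\Bigr\rVert\le L.
\]
\end{assum}

There are three regression problems, indexed by $\ell\in\{h,j,m\}$. Their responses, regression functions and bounds are
\begin{gather*}
(\tau_{h,\omega},\tau_{j,\omega},\tau_{m,\omega})=(g_\omega(Z),\dot g_\omega(Z),Y),\qquad
f^\star_{\ell,\omega}(X)=\E[\tau_{\ell,\omega}\mid X],\\
(b_h,b_j,b_m)=(B,D,A).
\end{gather*}
We also write $f^\star_\omega=(h^\star_\omega,j^\star_\omega,m^\star)$ for the triple of regression functions. Discard the null set $\{\norm Y>A\}$ and compute all conditional means from one regular conditional law. Averaging preserves bounds and Lipschitz constants, so
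\begin{equation}\label{eq:paths}
\begin{gathered}
\norm{\tau_{\ell,\omega}}_\infty,\ \norm{f^\star_{\ell,\omega}}_\infty\le b_\ell,\\
\norm{\tau_{\ell,\omega}-\tau_{\ell,\omega'}}_\infty,\ \norm{f^\star_{\ell,\omega}-f^\star_{\ell,\omega'}}_\infty\le\Lambda_\ell\norm{\omega-\omega'},
\end{gathered}
\end{equation}
where $(\Lambda_h,\Lambda_j,\Lambda_m)=(D,L,0)$. Differentiating under the integral and conditioning on $X$ gives
\begin{equation}\label{eq:gradient}
\nabla\cF(\omega)=P\bigl[j_\omega^{\star\top}(h^\star_\omega-Y)\bigr]=P\bigl[j_\omega^{\star\top}(h^\star_\omega-m^\star)\bigr].
\end{equation}

\subsection{First-order optimization with an estimated hypergradient}

Given a vector field $V:\Omega\to\R^d$, a step size $\eta>0$ and $\omega_0\in\Omega$, define the iterates and the population gradient mapping by
\[
\omega_{i+1}=\mathrm{Proj}_\Omega(\omega_i-\eta V(\omega_i)),\qquad
G_\eta(\omega)=\frac{\omega-\mathrm{Proj}_\Omega(\omega-\eta\nabla\cF(\omega))}{\eta}.
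\]
The next bound is the pathwise form of \citet[Proposition~2.1]{elkhoury2026parametric}. It explains why the uniform error is the quantity of interest.

\begin{proposition}[Inexact projected descent]\label{prop:descent}
Under Assumption~\ref{ass:smooth}, let $0<\eta\le1/(D^2+(A+B)L)$ and $\Delta=\sup_{\omega\in\Omega}\norm{V(\omega)-\nabla\cF(\omega)}$. For all $T\ge1$,
\[
\min_{0\le i<T}\norm{G_\eta(\omega_i)}\le2\Bigl(\frac{\cF(\omega_0)-\inf_\Omega\cF}{\eta T}\Bigr)^{1/2}+3\Delta.
\]
\end{proposition}

\section{Debiased Hypergradient Estimation}
\label{sec:debias}

\subsection{OBiGrad and its mixed bias}

For a triple $f=(f_h,f_j,f_m)=(h,j,m)$ of bounded functions of $X$, the OBiGrad score is the $\R^d$-valued function
\begin{equation}\label{eq:score}
\varphi_\omega(f)=j^\top(g_\omega-Y)+(\dot g_\omega-j)^\top(h-m).
\end{equation}
Conditioning on $X$ replaces $(g_\omega,\dot g_\omega,Y)$ by $(h^\star_\omega,j^\star_\omega,m^\star)$. Subtracting \eqref{eq:gradient} then leaves the mixed-bias identity \citep[Theorem~3.1]{elkhoury2026parametric}
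\begin{equation}\label{eq:bias}
P\varphi_\omega(f)-\nabla\cF(\omega)=P\bigl[(j-j^\star_\omega)^\top\{(m-m^\star)-(h-h^\star_\omega)\}\bigr].
\end{equation}

Let the training sample $S_1$ and the evaluation sample $S_2$ each consist of $n$ i.i.d.\ draws from $P$, with empirical measures $P_{n,1}$ and $P_{n,2}$. Given nuisance estimates $\widehat f_\omega=(\widehat h_\omega,\widehat j_\omega,\widehat m)$, OBiGrad and the direct plug-in estimator are
\[
\ghat(\omega)=P_{n,2}\varphi_\omega(\widehat f_\omega),\qquad
\gpi(\omega)=P_{n,2}\bigl[\widehat j_\omega^{\top}(\widehat h_\omega-Y)\bigr].
\]
In the original theorem, $S_2$ is independent of $S_1$ and of the estimates. We allow any dependence, including $S_1=S_2$. Expectations are over all sources of randomness.

\subsection{Uniform rates for OBiGrad}

For each $\ell$ and each scale $t\in(0,1]$, let $\cC_\ell(t)$ be a class of candidates for the nuisance $\ell$. Fix a deterministic $t_n\in(0,1]$ and suppose that $\widehat f_{\ell,\omega}\in\cC_\ell(t_n)$ for all $\ell$ and $\omega$. No continuity of $\omega\mapsto\widehat f_\omega$ is required. An \emph{$r$-net} of a class $\cC$ is a subset of $\cC$ that approximates every member within $r$ in $\norm\cdot_\infty$, and $N(r,\cC)$ is the least size of such a net.

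\begin{assum}[Nuisance-class complexity]\label{ass:entropy}
The classes $\cC_\ell(t)$ are deterministic, nonempty and pointwise measurable, and their members satisfy $\norm f_\infty\le b_\ell$. For some $p\in(0,2)$, $\gamma\ge0$ and finite $K_\ell\ge0$,
\[
\log N(rb_\ell,\cC_\ell(t))\le K_\ell t^{-\gamma}r^{-p},\qquad r,t\in(0,1].
\]
\end{assum}

\begin{assum}[Approximation]\label{ass:approx}
For some $\nu>0$ and finite $L_\ell\ge0$, we have $\inf_{f\in\cC_\ell(t)}\norm{f-f^\star_{\ell,\omega}}_2\le L_\ell t^\nu$ for all $\ell$, $\omega\in\Omega$ and $t\in(0,1]$.
\end{assum}

\begin{assum}[Inexact least-squares fitting]\label{ass:erm}
Let $\cL_{\ell,\omega}(f)=\frac12\norm{f(X)-\tau_{\ell,\omega}}^2$. For given numbers $\varepsilon_{\ell,n}\ge0$, with probability one,
\[
P_{n,1}\cL_{\ell,\omega}(\widehat f_{\ell,\omega})\le\inf_{f\in\cC_\ell(t_n)}P_{n,1}\cL_{\ell,\omega}(f)+\varepsilon_{\ell,n}
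\qquad\text{for all $\ell$ and $\omega\in\Omega$.}
\]
\end{assum}

Define
\begin{gather*}
R_{\ell,n}=\sup_{\omega\in\Omega}\norm{\widehat f_{\ell,\omega}-f^\star_{\ell,\omega}}_2,\qquad
\rho_{\ell,n}=(\E[R_{\ell,n}^2])^{1/2},\qquad
\delta_n=(nt_n^\gamma)^{-1/(2+p)},\\
\mathfrak s=\E\Bigl[\sup_{\omega\in\Omega}\norm{\ghat(\omega)-\nabla\cF(\omega)}\Bigr].
\end{gather*}
The following statement contains Theorem~3.2 of \citet{elkhoury2026parametric}.

\begin{theorem}[Uniform hypergradient error]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:entropy}, the following hold for all $n\ge1$ and $t_n\in(0,1]$.
\begin{enumerate}
\item[(i)] There are constants $C_0$, determined by $A,B,D,L,d,\diam\Omega$, and $C$, determined by these and $p,(K_\ell)_\ell$, such that
\[
\mathfrak s\le C_0n^{-1/2}+C\Bigl\{\delta_n\sum_\ell\rho_{\ell,n}+\delta_n^2\Bigr\}+\rho_{j,n}(\rho_{h,n}+\rho_{m,n}).
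\]
\item[(ii)] If Assumptions~\ref{ass:approx} and~\ref{ass:erm} also hold, then, with $C_\ell$ determined by $C$ and $L_\ell$,
\[
\rho_{\ell,n}^2\le C_\ell\{t_n^{2\nu}+\delta_n^2+\varepsilon_{\ell,n}\},\qquad\ell\in\{h,j,m\}.
\]
\item[(iii)] If moreover $t_n=n^{-1/b}$ and $\varepsilon_{\ell,n}\le c_\ell n^{-2\nu/b}$, where $b=\nu(2+p)+\gamma$, then $\delta_n=n^{-\nu/b}$, $\rho_{\ell,n}=O(n^{-\nu/b})$ and, with $C_1$ determined by $C$ and $(c_\ell,L_\ell)_\ell$,
\[
\mathfrak s\le C_0n^{-1/2}+C_1n^{-2\nu/b}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Population stationarity]\label{cor:stationarity}
In the setting of Theorem~\ref{thm:main}(iii), fix $\eta$ as in Proposition~\ref{prop:descent}. Then
\[
\E\Bigl[\min_{0\le i<T}\norm{G_\eta(\omega_i)}\Bigr]=
\begin{cases}
O(T^{-1/2}+n^{-1/2}+n^{-2\nu/b})&\text{for }V=\ghat,\\
O(T^{-1/2}+n^{-1/2}+n^{-\nu/b})&\text{for }V=\gpi.
\end{cases}
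\]
The first bound is $O(T^{-1/2}+n^{-1/2})$ when $\nu(2-p)\ge\gamma$.
\end{corollary}

\subsection{A maximal inequality with a random radius}

The next lemma is the only probabilistic tool in the proof. For a deterministic radius it has the familiar form of a local maximal inequality \citep{vdvw2011}.

\begin{lemma}[Random-radius maximal inequality]\label{lem:maximal}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$. Let $\cA$ be a nonempty deterministic class of measurable functions with values in $[-1,1]$, such that $\log N(r,\cA)\le Hr^{-p}$ for $r\in(0,1]$, where $H\ge1$ and $p\in(0,2)$. Let $R\ge0$ be any random variable, possibly dependent on the sample. Put $\rho=(\E[R^2])^{1/2}$ and $\delta=(H/n)^{1/(2+p)}$. Then
\begin{equation}\label{eq:maximal}
\E\Bigl[\sup_{a\in\cA:\,\norm a_2\le R}|(P_n-P)a|\Bigr]
\le\kappa_p\,\delta^{1+p/2}\max(\rho,\delta)^{1-p/2}
\le\kappa_p\,\delta(\rho+\delta),
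\end{equation}
where $\kappa_p=18/(1-2^{p/2-1})$ and an empty supremum is zero.
\end{lemma}

Theorem~\ref{thm:main} comes from three choices of $R$: a constant for the oracle score, the total nuisance error for the estimated score, and one nuisance error plus its approximation error for the training loss. In the last case $\rho_{\ell,n}^2$ is bounded by an expression linear in $\rho_{\ell,n}$, which gives the regression rate.

\section{Conclusion}

The uniform rate of OBiGrad follows from its bias identity and one chaining argument, carried out in expectation. The radius in that argument is an arbitrary random variable, so training and evaluation are treated alike and need not be independent. We use the supremum-norm covers of Assumption~\ref{ass:entropy} to bound the links of the chain pointwise. The tools of the original proof remain relevant if that assumption is weakened to uniform $L^2$ entropy. The lower bound and the central limit theorem of \citet{elkhoury2026parametric} are separate results and are not revisited here.

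\appendix
\section*{Appendix}

\section{Uniform Control and Optimization}

\subsection{The maximal inequality}
\label{app:maximal}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
The second inequality in \eqref{eq:maximal} follows from $\delta\le\max(\rho,\delta)$, so we prove the first. Its left side is at most $2$ and is unchanged when $R$ is replaced by $\min(R,1)$. We may therefore assume $\delta\le1$ and $\rho\le1$.

\step{Step 1: a finite class.}
Let $\cU$ be a finite nonempty class, and let $\lambda>0$ satisfy $\lambda\norm u_\infty\le1$ for all $u\in\cU$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $Pe^{\pm\lambda u}\le\exp(\pm\lambda Pu+\lambda^2Pu^2)$. The observations are independent, so each of the $2|\cU|$ variables
\[
\exp\bigl\{n\lambda\bigl(\pm(P_n-P)u-\lambda Pu^2\bigr)\bigr\}
\]
has mean at most one. The maximum of these variables and the constant $1$ thus has mean at most $3|\cU|$. Jensen's inequality for the logarithm gives
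\begin{equation}\label{eq:finite}
\E\Bigl[\max_{u\in\cU}\bigl(|(P_n-P)u|-\lambda Pu^2\bigr)_+\Bigr]\le\frac{\log(3|\cU|)}{n\lambda}.
\end{equation}

\step{Step 2: the chain.}
For $k\ge0$, set
\[
r_k=2^{-k}\max(\rho,\delta),\qquad\lambda_k=(\delta/r_k)^{1+p/2},
\]
and let $\pi_ka$ be a point nearest to $a$ in a fixed $r_k$-net of $\cA$ of least size. Then
\begin{equation}\label{eq:chain}
a=\pi_0a+\sum_{k\ge1}(\pi_ka-\pi_{k-1}a),
\end{equation}
with uniform convergence. The deterministic classes $\cU_0=\{\pi_0a:a\in\cA\}$ and $\cU_k=\{\pi_ka-\pi_{k-1}a:a\in\cA\}$ satisfy
\[
\log(3|\cU_k|)\le\log3+2Hr_k^{-p}\le4Hr_k^{-p}=4n\lambda_k^2r_k^2.
\]
So for the pair $(\cU_k,\lambda_k)$, the right side of \eqref{eq:finite} is at most $4\lambda_kr_k^2$.

At level $0$, \eqref{eq:finite} applies because $\lambda_0\le1$. Since $\norm a_2\le R$ implies $\norm{\pi_0a}_2\le R+r_0$,
\[
\E\Bigl[\sup_{\norm a_2\le R}|(P_n-P)\pi_0a|\Bigr]\le4\lambda_0r_0^2+\lambda_0\E[(R+r_0)^2]\le8\lambda_0r_0^2.
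\]
At level $k\ge1$, every $u\in\cU_k$ has $\norm u_\infty\le3r_k$, and
\[
\E\Bigl[\max_{u\in\cU_k}|(P_n-P)u|\Bigr]\le18\lambda_kr_k^2.
\]
Indeed, if $3\lambda_kr_k\le1$, then \eqref{eq:finite} gives the bound $(4+9)\lambda_kr_k^2$. Otherwise the trivial bound $6r_k$ is smaller than $18\lambda_kr_k^2$. Now sum along \eqref{eq:chain}. The terms $\lambda_kr_k^2=\delta^{1+p/2}r_k^{1-p/2}$ form a geometric series of ratio $2^{p/2-1}<1$, which gives \eqref{eq:maximal}.
\end{proof}

\subsection{Uniform hypergradient and nuisance rates}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first apply Lemma~\ref{lem:maximal} to scores and losses together, and then read off the three claims.

\step{Step 1: scores and losses.}
Let $\psi_\omega(f)$ be either a coordinate of $\varphi_\omega(f)$, in which case put $I=\{h,j,m\}$, or a loss $\cL_{\ell,\omega}(f_\ell)$, in which case put $I=\{\ell\}$. Consider triples $f,f'$ whose components are bounded by $(b_\ell)_\ell$. In both cases $\psi_\omega(f)$ is a sum of at most two inner products of bounded factors, each linear in the responses and the candidates. By \eqref{eq:paths}, there is $M=M(A,B,D,L)>0$ such that, pointwise,
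\begin{equation}\label{eq:lipschitz}
|\psi_\omega(f)|\le M,\qquad
|\psi_\omega(f)-\psi_{\omega'}(f')|\le M\Bigl(\norm{\omega-\omega'}+\sum_{\ell\in I}\norm{f_\ell(X)-f'_\ell(X)}\Bigr).
\end{equation}
Put $\psi^\star_\omega=\psi_\omega(f^\star_\omega)$, $\cC=\prod_\ell\cC_\ell(t_n)$ and $M'=M(2+A+B+2D+L)$, and define two classes bounded by one:
\[
\cA_0=\{\psi^\star_\omega/M':\omega\in\Omega\},\qquad
\cA_1=\{(\psi_\omega(f)-\psi^\star_\omega)/M':\omega\in\Omega,\ f\in\cC\}.
\]
By \eqref{eq:paths} and \eqref{eq:lipschitz}, moving $\omega$ by at most $r$, and each $f_\ell$ by at most $rb_\ell$ in $\norm\cdot_\infty$, moves a member of either class by at most $r$ in $\norm\cdot_\infty$. Comparing volumes shows that $\Omega$ has a Euclidean $r$-net of at most $(1+2\diam\Omega/r)^d$ points. For $r\in(0,1]$, Assumption~\ref{ass:entropy} and $\log(1/r)\le r^{-p}/p$ therefore give
\begin{align*}
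\log N(r,\cA_0)&\le H_0r^{-1},&H_0&=1+2d\diam\Omega,\\
\log N(r,\cA_1)&\le H_1t_n^{-\gamma}r^{-p},&H_1&=1+d\log(1+2\diam\Omega)+d/p+\textstyle\sum_\ell K_\ell.
\end{align*}
Let $P_n$ be either $P_{n,1}$ or $P_{n,2}$. Lemma~\ref{lem:maximal} for $\cA_0$, with exponent $1$ and $R=1$, yields
\begin{equation}\label{eq:oracle}
\E\Bigl[\sup_{\omega\in\Omega}|(P_n-P)\psi^\star_\omega|\Bigr]\le M'\kappa_1H_0^{2/3}\,n^{-1/2}.
\end{equation}
Next, let $W(R)$ be the supremum of $|(P_n-P)(\psi_\omega(f)-\psi^\star_\omega)|$ over all $\omega\in\Omega$ and $f\in\cC$ with $\sum_{\ell\in I}\norm{f_\ell-f^\star_{\ell,\omega}}_2\le R$. By \eqref{eq:lipschitz}, the corresponding members of $\cA_1$ have $L^2$ norm at most $R$. Lemma~\ref{lem:maximal} for $\cA_1$ shows that, for every random variable $R\ge0$,
\begin{equation}\label{eq:local}
\E[W(R)]\le C'\delta_n\bigl\{(\E[R^2])^{1/2}+\delta_n\bigr\},\qquad C'=M'\kappa_pH_1.
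\end{equation}

\step{Step 2: the gradient error.}
Write $\varphi^\star_\omega=\varphi_\omega(f^\star_\omega)$ and $\widehat\varphi_\omega=\varphi_\omega(\widehat f_\omega)$. Then
\begin{equation}\label{eq:decomposition}
\ghat(\omega)-\nabla\cF(\omega)=(P_{n,2}-P)\varphi^\star_\omega+(P_{n,2}-P)(\widehat\varphi_\omega-\varphi^\star_\omega)+\{P\widehat\varphi_\omega-\nabla\cF(\omega)\}.
\end{equation}
Each coordinate of the first term is controlled by \eqref{eq:oracle}. Each coordinate of the second is at most $W(R)$ in absolute value, where $R=\sum_\ell R_{\ell,n}$, and \eqref{eq:local} applies with $(\E[R^2])^{1/2}\le\sum_\ell\rho_{\ell,n}$. By \eqref{eq:bias} and two uses of Cauchy--Schwarz, the third has norm at most $R_{j,n}(R_{h,n}+R_{m,n})$, whose mean is at most $\rho_{j,n}(\rho_{h,n}+\rho_{m,n})$. This proves (i), with $C_0=dM'\kappa_1H_0^{2/3}$ and $C=dC'$.

\step{Step 3: the nuisance errors.}
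Fix $\ell$, take $\psi$ to be its loss and $P_n=P_{n,1}$, and put $\alpha=(L_\ell+1)t_n^\nu$. Since $f^\star_{\ell,\omega}$ is a conditional mean,
\[
P(\psi_\omega(f)-\psi^\star_\omega)=\tfrac12\norm{f_\ell-f^\star_{\ell,\omega}}_2^2.
\]
For each $\omega$, Assumption~\ref{ass:approx} supplies a comparator in $\cC_\ell(t_n)$ within $L^2$ distance $\alpha$ of $f^\star_{\ell,\omega}$. By Assumption~\ref{ass:erm}, the value of $P_n(\psi_\omega(\cdot)-\psi^\star_\omega)$ at the estimate exceeds its value at the comparator by at most $\varepsilon_{\ell,n}$. Both functions lie within $R_{\ell,n}+\alpha$ of $f^\star_{\ell,\omega}$, so replacing $P_n$ by $P$ on both sides gives
\[
\tfrac12\norm{\widehat f_{\ell,\omega}-f^\star_{\ell,\omega}}_2^2\le\tfrac12\alpha^2+\varepsilon_{\ell,n}+2W(R_{\ell,n}+\alpha).
\]
Take the supremum over $\omega$ and then the expectation. By \eqref{eq:local} and $C'\le C$,
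\begin{align*}
\rho_{\ell,n}^2&\le\alpha^2+2\varepsilon_{\ell,n}+4C\delta_n(\rho_{\ell,n}+\alpha+\delta_n)\\
&\le\tfrac12\rho_{\ell,n}^2+\tfrac32\alpha^2+2\varepsilon_{\ell,n}+(16C^2+4C)\delta_n^2.
\end{align*}
Since $\rho_{\ell,n}\le2b_\ell$ is finite, we may subtract $\frac12\rho_{\ell,n}^2$. This proves (ii).

\step{Step 4: tuning.}
If $t_n=n^{-1/b}$, then $nt_n^\gamma=n^{\nu(2+p)/b}$, so $\delta_n=t_n^\nu=n^{-\nu/b}$. By (ii), $\rho_{\ell,n}^2\le C_\ell(2+c_\ell)n^{-2\nu/b}$. Substitution in (i) proves (iii).
\end{proof}

\subsection{Plug-in bias and projected descent}
\label{app:descent}

This subsection is needed only for the optimization guarantees. For $\norm j_\infty\le D$, \eqref{eq:gradient} gives
\begin{align}
\bigl\lVert P[j^\top(h-Y)]-\nabla\cF(\omega)\bigr\rVert
&=\bigl\lVert P[j^\top(h-h^\star_\omega)+(j-j^\star_\omega)^\top(h^\star_\omega-m^\star)]\bigr\rVert\nonumber\\
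&\le D\norm{h-h^\star_\omega}_2+(A+B)\norm{j-j^\star_\omega}_2.\label{eq:plugin}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Taking $(h,j)=(h^\star_{\omega'},j^\star_{\omega'})$ in \eqref{eq:plugin} and using \eqref{eq:paths} shows that $\nabla\cF$ is Lipschitz with constant $D^2+(A+B)L\le1/\eta$. Put $v_i=(\omega_i-\omega_{i+1})/\eta$. The optimality condition of the projection gives $\langle V(\omega_i),v_i\rangle\ge\norm{v_i}^2$. Hence
\begin{align*}
\cF(\omega_{i+1})-\cF(\omega_i)&\le-\eta\langle\nabla\cF(\omega_i),v_i\rangle+\tfrac\eta2\norm{v_i}^2\\
&\le-\tfrac\eta2\norm{v_i}^2+\eta\Delta\norm{v_i}\le-\tfrac\eta4\norm{v_i}^2+\eta\Delta^2.
\end{align*}
Summation yields $\min_{i<T}\norm{v_i}^2\le4(\cF(\omega_0)-\inf_\Omega\cF)/(\eta T)+4\Delta^2$. The projection is nonexpansive, so $\norm{G_\eta(\omega_i)}\le\norm{v_i}+\Delta$, and the claim follows.
\end{proof}

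\begin{proof}[Proof of Corollary~\ref{cor:stationarity}]
Take expectations in Proposition~\ref{prop:descent}. For OBiGrad, $\E[\Delta]=\mathfrak s$ is bounded by Theorem~\ref{thm:main}(iii), and $2\nu/b\ge1/2$ is equivalent to $\nu(2-p)\ge\gamma$. The coordinates of the plug-in score $j^\top(h-Y)$ also satisfy \eqref{eq:lipschitz}. The first two terms of the analogue of \eqref{eq:decomposition} thus have expected supremum $O(n^{-1/2}+n^{-2\nu/b})$. By \eqref{eq:plugin}, the third contributes at most $D\rho_{h,n}+(A+B)\rho_{j,n}=O(n^{-\nu/b})$.
\end{proof}

\end{document}
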